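# Common Constraint Sets and Nonexistence of Weak Solutions for Parabolic Quasi-Variational Inequalities.

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

We ask how much the constraint sets of a parabolic quasi-variational inequality (QVI) must have in common for a solution to exist. The question comes from Corollary 2 of Vescan [11]. There the sets $Q(u)$ need share only one element, but the unknown and the test functions are confined by an additional bound $\|dv/dt\|_{L^2(0,T;V')}\le\alpha$.

We show (Theorem 1 in Sect. 2) that this bound cannot be removed in any state space of dimension at least two. Without it there may be no weak solution on any time interval, although the constraint is continuous and acts with a delay. The same happens when the constraints share any prescribed convex set $Z$ of codimension at least two, in the sense of Definition 2, and for certain sets of codimension one.

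Theorem 2 in Sect. 3 gives existence in the opposite situation. Together the theorems yield a necessary and sufficient condition on $Z$ (Corollary 1) if its codimension is not one, if the space is finite-dimensional, if $Z$ is bounded, or if $Z$ is centrally symmetric and closed for the norm of the pivot space. The remaining sets of codimension one are not all decided here. For systems of $m$ heat equations with pointwise constraints no case is left over: a common convex subset of $R^m$ guarantees existence exactly when its dimension is at least $m-1$ (Theorem 3 in Sect. 4).

Existence theorems without a bound on the derivative are available for obstacles [1] and for gradient constraints [8]. The closest general result is the compactness theorem of Gokieli, Kenmochi and Niezgódka [3, Theorem 2.1], applied to QVI in [4]. It allows nonlinear operators, which we do not consider, and requires the constraints to contain a ball of a Banach space dense in $V$. Case (T1) of Theorem 2 adapts their total variation argument. The results in codimension one and the necessity statements are, to our knowledge, new. It is known that state-dependent sweeping processes may lack continuous solutions [6], whereas the weak solutions excluded here are allowed to jump.

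Three ideas are borrowed. The contrast between codimensions one and two appears, for Fejér monotone sequences in finite dimension, in [2, Theorem 2.8 and Example 2.10]. Destroying fixed points by a shift along a ray goes back to Klee [5]. A feedback through intervals accumulating at $t=0$ was used by Tsirelson [10] for a stochastic equation.

Let $V\subset H\subset V'$ be real Hilbert spaces with dense compact injections and norms $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$. We write $(\cdot,\cdot)$ for the scalar product of $H$ and for the duality. Orthogonality and unit vectors refer to $H$. Fix $T>0$ and $A\in\mathcal L(V,V')$ with $(Av,v)\ge\gamma\|v\|^2$, $\gamma>0$. Denote by $\mathcal V,\mathcal H,\mathcal V'$ the corresponding spaces $L^2(0,T;\cdot)$, and put $W=\{w\in\mathcal V;\ w'\in\mathcal V'\}\subset C([0,T];H)$. Throughout, $Z$ is a nonempty closed convex subset of $V$.

DEFINITION 1. A *$Z$-constraint* is a multifunction
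$$Q(u)=\{v\in\mathcal V;\ v(t)\in K(t,u)\text{ a.e.}\},\qquad u\in\mathcal H,$$
where the $K(t,u)$ are closed convex subsets of $V$ containing $Z$. It is *continuous* if, whenever $u_j\to u$ in $\mathcal H$:

(Q1) $v_j\in Q(u_j)$ and $v_j\rightharpoonup v$ in $\mathcal V$ imply $v\in Q(u)$;

(Q2) every $w\in Q(u)\cap W$ is the limit in $W$ of some $w_j\in Q(u_j)\cap W$.

Given $f\in\mathcal V'$ and $u_0\in H$, a *weak solution* is an element $u\in Q(u)$ such that
$$\text{(QVI)}\qquad \int_0^T(w'+Au-f,\,w-u)\,dt+\tfrac12|w(0)-u_0|^2\ge0,\qquad w\in Q(u)\cap W .$$

DEFINITION 2. The *codimension* $d(Z)$ is the dimension of the space of all $e\in V$ orthogonal to $Z-Z$. We call $Z$ *thick* if either

(T1) $d(Z)=0$, or

(T2) there are $z_0\in Z$, a unit vector $e\in V$ and $r>0$ such that $z_0+y\in Z$ for all $y\in V$ with $(y,e)=0$, $|y|\le r$.

We call $Z$ *thin* if there are a unit vector $e\in V$ orthogonal to $Z-Z$ and unit vectors $n_j\in H$ orthogonal to $e$ such that
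$$\sup\{(z-z',n_j);\ z,z'\in Z\}\to0 .$$

REMARKS. 1) This is the usual weak formulation [7], [3]. A solution $u\in W$, $u(0)=u_0$, of the inequality written with $u'$ is a weak solution, by integration by parts. Conditions (Q1) and (Q2) express continuity in the sense of Mosco, the test functions being approximated together with their derivatives.

2) If $d(Z)\ge2$, then $Z$ is thin, with a constant sequence $n_j$.

3) Subtracting a point $z_0\in Z$ from the unknown, and $Az_0$ from $f$, we may always suppose that $0\in Z$.

## 2. – The nonexistence theorem.

THEOREM 1. *Let $Z$ be thin and let $u_0\in Z$. There exist a continuous $Z$-constraint and a force $f$, constant in time, such that (QVI) has no weak solution on any interval $(0,T')$, $0<T'\le T$. Each $K(t,u)$ is defined by at most five linear inequalities, and depends on $u$ only through the scalar function $(u(\cdot),e)$ on $(0,t/9)$.*

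REMARKS. The delay gives a meaning to the problem on $(0,T')$. The proof uses only test functions which vanish near $t=0$ after the translation of Remark 3. So nothing is gained by prescribing $w(0)=u_0$, as in [11]. The case $Z=\{0\}$, where $f\in V$, shows that Corollary 2 of [11] fails for $\alpha=+\infty$ whenever $\dim H\ge2$, even for weak solutions.

The mechanism is the following. A rapidly turning half-space can reverse the sign of $(u,e)$ at almost no cost in energy. On each of a sequence of time windows accumulating at $0$, the constraint will impose more reversals than it observed on the preceding window.

PROOF OF THEOREM 1. After a translation, $u_0=0\in Z$. We take $f\equiv e$.

*Step 1. Narrow directions.* Passing to a subsequence, let $n_j\rightharpoonup n_*$ in $H$. Then $|n_*|\le1$ and $n_*$ is orthogonal to $Z$. Put
$$V_0=\{y\in V;\ (y,e)=(y,n_*)=0\},$$
$$\rho(n)=\sup\{|(y,n)|;\ y\in Z,\text{ or }y\in V_0\text{ and }\|y\|\le1\}.$$
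The unit ball of $V_0$ is compact in $H$, so $\rho(n_j)\to0$.

Change signs so that $(n_j,n_{j+1})\ge0$, and join consecutive vectors by normalized segments. On such a segment $\rho\le\sqrt2\max\{\rho(n_j),\rho(n_{j+1})\}$. We obtain a continuous path of unit vectors orthogonal to $e$ along which $\rho\to0$. By a change of parameter, this convergence can be made as fast as we wish.

*Step 2. A family of trajectories.* Let $L=\|A\|(2\gamma)^{-1/2}$. Fix $0<t_0\le\min\{1,T\}$ with $10L\|e\|t_0^{1/2}\le1$. For $k\ge0$ put
$$t_k=10^{-k}t_0,\qquad \ell_k=t_{k+1},\qquad J_k=(9\ell_k,10\ell_k].$$
To the window $J_k$ we attach a real parameter $s=s_k\ge1$. Dropping the index $k$, set $\delta=1/(400s)$. By Step 1 choose a unit vector $n$ orthogonal to $e$, depending continuously on $s$, with
$$\rho(n)\le\delta\ell^2/20. \tag{1}$$
Choose $\tilde n\in V$ with $|\tilde n-n|\le\delta$. Since $n$ describes a compact subset of $H$ when $s$ stays bounded, we can keep $\|\tilde n\|$ locally bounded in $s$. Hence there is $\tau>0$, depending continuously on $s$, with
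$$\tau\le\delta\ell,\qquad 2\tau+Lt_k\tau^{1/2}(\|e\|+\|\tilde n\|)\le\delta t_k. \tag{2}$$

For $y\in H$ let $\zeta(y)=(y,e)+i(y,n)\in\mathbb C$. Let $By$ be the vector of the plane spanned by $e,n$ for which $\zeta(By)=(\delta+i)\zeta(y)$. Thus
$$(By,y)=\delta|\zeta(y)|^2,\qquad |By|\le2|y|.$$
The *pulses* are the intervals $(b_j,b_j+\tau]\cap J_k$, where $b_j=(9+j/s)\ell$ and $j$ is an integer with $0\le j<s$. There are at most $2s$ of them in $J_k$. Put $G(t)=(\pi/\tau)B$ on the pulses of each window, and $G(t)=0$ elsewhere.

For every sequence $(s_k)$, the problem
$$v'+Av+Gv=e,\qquad v(0)=0, \tag{3}$$
has a solution $v\in C([0,T];H)\cap\mathcal V$, with $v'\in L^2(h,T;V')$ for all $h>0$, such that
$$|v(t)|\le t,\qquad \gamma\int_0^t\|v\|^2+\int_0^t(Gv,v)\le t^2/2. \tag{4}$$

Indeed, replace $G$ by $0$ on $(0,h)$. The coefficient is then bounded and nonnegative, so there is a solution $v^h\in W$, and the energy identity gives (4) for it. Two functions satisfying $|v(t)|\le t$ and solving the equation on $(h,T)$, with coefficients $G$ and $\tilde G$, obey
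$$\sup_t|v-\tilde v|\le2h+T\int_h^T\|G-\tilde G\|_{\mathcal L(H)}\,dt. \tag{5}$$
So $v^h$ converges as $h\to0$, uniformly in $H$ and weakly in $\mathcal V$, to the required solution.

On each window, $G$ depends continuously on $s_k$ in $L^1(J_k;\mathcal L(H))$. Therefore (5) also shows that $v\in C([0,T];H)$ depends continuously on $(s_k)$ for the product topology. From (4) we get
$$\int_{t'}^{t''}\|Av\|_*\,dt\le Lt''(t''-t')^{1/2}. \tag{6}$$

*Step 3. The trajectories oscillate.* Fix $k$ and put $p=(v,e)$. Outside the pulses, $p'=1-(Av,e)$. By (6) and the choice of $t_0$,
$$\int_0^{t_k}|(Av,e)|\,dt\le\ell .$$
There is no pulse in $(\ell,9\ell]$, and $p(\ell)\ge-\ell$. Hence $p(9\ell)\ge6\ell$. Moreover, the variation of $p$ on the part of $J_k$ outside the pulses is at most $2\ell$.

During a pulse consider $\tilde\zeta=(v,e)+i(v,\tilde n)$. It differs from $\zeta(v)$ by at most $\delta t_k$, and
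$$|(Bv,e)+i(Bv,\tilde n)-i\tilde\zeta|\le\delta|\zeta(v)|+|(Bv,\tilde n-n)|+|\zeta(v)-\tilde\zeta|\le4\delta t_k .$$
Testing (3) with $e$ and $\tilde n$ gives
$$|\tilde\zeta'+i(\pi/\tau)\tilde\zeta|\le4\pi\delta t_k/\tau+2+(\|e\|+\|\tilde n\|)\|Av\|_* .$$
By (2) and (6), the integral of the right side over the pulse is at most $14\delta t_k$. Consequently, throughout the pulse starting at $b_j$,
$$\big|\zeta(v(t))-\exp(-i\pi(t-b_j)/\tau)\,\zeta(v(b_j))\big|\le16\delta t_k\le\ell/(2s).$$
A complete pulse thus changes $p$ into $-p$, up to an error $\ell/(2s)$. These errors add up to at most $\ell$ over the window. It follows that
$$|\zeta(v(t))|\ge3\ell\quad\text{on the pulses}, \tag{7}$$
$$(-1)^{j+1}p(t)\ge3\ell\quad\text{on }(b_j+\tau,b_{j+1}]\cap J_k. \tag{8}$$

For $u\in\mathcal H$ and $\sigma\ge0$ define
$$F_k(u,\sigma)=-\ell^{-2}\int_{J_k}(u(t),e)\,\sin\big(\pi\sigma(t/\ell-9)\big)\,dt .$$
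For $\sigma=s$ the sine has the sign $(-1)^j$ on $(b_j,b_{j+1})$, and the integral of its modulus over $J_k$ is at least $\ell/\pi$. The pulses have total length at most $2s\tau$, and $|p|\le10\ell$ on them. So (8) and (2) yield
$$F_k(v,s_k)\ge3/\pi-26s\tau/\ell>1/2. \tag{9}$$

*Step 4. The constraint.* Let $\psi(r)=\min\{1,(4r-1)^+\}$ and
$$\varphi_k(u)=1+\sup_{\sigma\ge0}\ \sigma\,\psi(F_k(u,\sigma)).$$
By the Riemann–Lebesgue lemma, $F_k(u,\sigma)\to0$ as $\sigma\to\infty$. Also $F_k(\cdot,\sigma)$ is Lipschitz on $\mathcal H$, uniformly in $\sigma$. Near any given $u$, the supremum can therefore be restricted to a fixed bounded interval. So $\varphi_k$ is finite and continuous. By (9), every trajectory of Step 2 satisfies
$$\varphi_k(v)\ge1+s_k. \tag{10}$$

Given $u\in\mathcal H$, choose the parameters
$$s_k=\varphi_{k+1}(u),\qquad k\ge0,$$
and let $v=\Phi(u)$ be the corresponding trajectory. The map $\Phi:\mathcal H\to C([0,T];H)$ is continuous. Define $K(t,u)$ as the set of $y\in V$ such that
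$$|(y,e)|\le t,\qquad |(y,n_*)|\le t,$$
and, if $t$ belongs to a window $J_k$, also
$$(Bv(t),y)\le c(t):=\delta\max\{|\zeta(v(t))|^2,\ell^2\}. \tag{11}$$
For $t\in J_k$ this involves only $s_k,s_{k+1},\dots$, and hence only $(u,e)$ on $(0,t_{k+1}]\subset(0,t/9)$.

On $J_k$ we have $|Bv|\le20\ell$, and $\ell\le1$. So (1) shows that, for all $u$,
$$K(t,u)\supset Z\cup\{y\in V_0;\ \|y\|\le1/\ell_k\},\qquad t\in J_k. \tag{12}$$
Outside the windows $K(t,u)\supset Z\cup V_0$. Thus we have defined a $Z$-constraint $Q$.

By (4), $v(t)\in K(t,u)$. By (7), $c(t)=(Bv(t),v(t))$ on the pulses. Therefore
$$(G(t)v(t),\,y-v(t))\le0,\qquad y\in K(t,u). \tag{13}$$

*Step 5. Continuity of $Q$.* Let $u_j\to u$ in $\mathcal H$. On each window, the corresponding functions $Bv$ and $c$ converge uniformly. Integrating the defining inequalities over measurable subsets of $(0,T)$, and (11) over those of a window, we obtain (Q1).

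For (Q2), let $w\in Q(u)\cap W$ and $\bar w_h=h^{-1}\int_0^hw\,dt$. Both $(\bar w_h,e)$ and $(\bar w_h,n_*)$ have modulus at most $h$. Hence there is $z_h\in V_0$ with $\|z_h-\bar w_h\|\le Ch$. By the Cauchy–Schwarz inequality,
$$\|z_h\|=o(h^{-1/2}),\qquad \sup_{t\le2h}\|w(t)-z_h\|_*=o(h^{1/2}).$$
(If $w(0)=0$, one may take $z_h=0$.) Let $\chi_h$ be $0$ on $[0,h]$, $1$ on $[2h,T]$ and affine in between. These estimates give
$$w_h:=\chi_hw+(1-\chi_h)z_h\to w\quad\text{in }W.$$

If $J_k$ meets $(0,2h]$, then $\ell_k<h$, and so $\|z_h\|\le1/\ell_k$ once $h$ is small. By (12), $z_h\in K(t,\tilde u)$ for all $t\le2h$ and all $\tilde u\in\mathcal H$. Hence $w_h\in Q(u)$, and on $(0,h]$ the function $w_h$ satisfies the constraints of every $Q(\tilde u)$.

Only finitely many windows meet $[h,T]$. On them $c$ has a positive lower bound and $w_h$ is bounded in $H$. Thus, for each $\lambda\in(0,1)$, we have $\lambda w_h\in Q(u_j)$ for all large $j$. A diagonal choice with $h\to0$, $\lambda\to1$ proves (Q2).

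*Step 6. There is no solution.* Suppose that $u$ is a weak solution on $(0,T')$. Extend it by zero and let $v=\Phi(u)$. The function $w=\chi_hv$ is an admissible test function, and
$$w'+Aw-e=\chi_h'v-(1-\chi_h)e-\chi_hGv .$$
We have $|\chi_h'v|\le2$, and by (13)
$$-\chi_h(Gv,w-u)\le\chi_h(1-\chi_h)(Gv,v).$$
So (QVI) and (4) give
$$\gamma\int_0^{T'}\|w-u\|^2\le\int_0^{T'}(w'+Aw-e,\,w-u)\le3\int_0^{2h}|w-u|+2h^2 .$$
Letting $h\to0$, we find $u=v$ on $(0,T')$. For all large $k$, (10) now yields
$$s_k=\varphi_{k+1}(u)=\varphi_{k+1}(v)\ge1+s_{k+1}.$$
No infinite sequence of real numbers $s_k\ge1$ has this property. This proves the theorem.

## 3. – Existence and exact criteria.

THEOREM 2. *If $Z$ is thick, then (QVI) has a weak solution for every continuous $Z$-constraint, every $f\in\mathcal V'$ and every $u_0\in H$.*

PROOF. We suppose $0\in Z$, and $z_0=0$ in case (T2). Let $\mathcal D$ be the set of $v\in W$ with $v(0)=u_0$ for which $\xi=f-v'-Av$ satisfies, at almost every $t$,
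$$(\xi(t),v(t)-z)\ge0,\qquad z\in Z. \tag{14}$$
It contains the solution of the unconstrained equation. Taking $z=0$ and using the energy identity, we get $(\xi,v)\ge0$ and
$$\sup_t|v|+\|v\|_{\mathcal V}+\int_0^T(\xi,v)\,dt\le C,\qquad v\in\mathcal D. \tag{15}$$

*Step 1. $\mathcal D$ is relatively compact in $\mathcal H$.* Let $Y$ be the set of $y\in H$ for which $\{(v(\cdot),y);\ v\in\mathcal D\}$ is relatively compact in $L^2(0,T)$. By (15), $Y$ is a closed subspace of $H$. For $z\in Z$, (14) gives
$$\frac d{dt}(v,z)\ge(f-Av,z)-(\xi,v).$$
The functions $(v,z)$ are thus uniformly bounded and have uniformly bounded negative variation. By Helly's theorem, $Z\subset Y$.

In case (T2), put $p=(v,e)$. From (14) we have $r|(\xi,v-pe)|\le|v|\,(\xi,v)$, whence
$$|p\,(\xi,e)|\le(1+|v|/r)\,(\xi,v).$$
Since $p'=(f-Av,e)-(\xi,e)$, the derivative $(p|p|)'=2|p|p'$ is bounded in $L^1(0,T)$. Helly's theorem, applied to $p|p|$, gives $e\in Y$. Hence $Y=H$.

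In both cases no nonzero element of $V$ is orthogonal to $Y$. Let $(y_j)$ be dense in $Y$. For each $\varepsilon>0$ there is $N$ such that
$$|y|\le\varepsilon\|y\|+N\sum_{j\le N}|(y,y_j)|,\qquad y\in V.$$
Otherwise the compactness of $V\subset H$ would produce a unit vector in $V$ orthogonal to $Y$. Applying this inequality to differences of elements of $\mathcal D$ proves the claim.

*Step 2. A fixed point.* The closed convex hull $\mathcal K$ of $\mathcal D$ in $\mathcal H$ is compact in $\mathcal H$ and bounded in $\mathcal V$. For $u\in\mathcal K$ let $S(u)$ be the set of $v\in\mathcal K\cap Q(u)$ such that
$$\int_0^T(w'+Av-f,\,w-v)\,dt+\tfrac12|w(0)-u_0|^2\ge0,\qquad w\in Q(u)\cap W. \tag{16}$$
The left side is concave and weakly upper semicontinuous in $v\in\mathcal V$. Hence $S(u)$ is convex and, by (Q1) and (Q2), $S$ has closed graph.

To see that $S(u)\ne\emptyset$, let $P$ be the metric projection of $\mathcal V$ onto $Q(u)$ and let $R:V\to V'$ be the Riesz map. The operator $A+\varepsilon^{-1}R(I-P)$ is Lipschitz and strongly monotone from $\mathcal V$ to $\mathcal V'$. By the standard theorem on monotone evolution equations [7], there is $v_\varepsilon\in W$ with
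$$v_\varepsilon'+Av_\varepsilon+\xi_\varepsilon=f,\qquad \xi_\varepsilon=\varepsilon^{-1}R(v_\varepsilon-Pv_\varepsilon),\qquad v_\varepsilon(0)=u_0 .$$
If $Pv_\varepsilon$ is replaced by $z\in Z$ on any measurable set of times, it remains in $Q(u)$. The characterization of the projection and the separability of $V$ therefore give, for almost every $t$,
$$(\xi_\varepsilon,v_\varepsilon-z)\ge\varepsilon^{-1}\|v_\varepsilon-Pv_\varepsilon\|^2,\qquad z\in Z .$$
Thus $v_\varepsilon\in\mathcal D$, and $\|v_\varepsilon-Pv_\varepsilon\|^2_{\mathcal V}\le C\varepsilon$ by (15).

Further, $\int_0^T(\xi_\varepsilon,w-v_\varepsilon)\,dt\le0$ for $w\in Q(u)$, so $v_\varepsilon$ satisfies (16). Any cluster point of $v_\varepsilon$ in $\mathcal K$ as $\varepsilon\to0$ belongs to $S(u)$. The Kakutani–Fan–Glicksberg theorem gives a fixed point of $S$, which is a weak solution.

REMARK. Step 2 uses thickness only through the compactness of $\mathcal D$. By Theorem 1, compactness itself therefore fails, for suitable data, for every thin $Z$. This limits any extension of [3, Theorem 2.1] to smaller common sets.

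Say that $Z$ has the *existence property* if the conclusion of Theorem 2 holds for it.

COROLLARY 1.

(a) *The existence property holds if $d(Z)=0$ and fails if $d(Z)\ge2$.*

(b) *If $\dim H<\infty$, it holds if and only if $d(Z)\le1$.*

(c) *If $\dim H=\infty$ and $Z$ is bounded in $V$, it holds if and only if $d(Z)=0$.*

(d) *If $Z$ is centrally symmetric and closed in $V$ for the norm of $H$, it holds if and only if $Z$ is thick.*

PROOF. Part (a) follows from the two theorems. It remains to consider $d(Z)=1$. Let $e\in V$ be a unit vector orthogonal to $Z-Z$.

In (b), $Z$ has an interior point relative to its affine hull, so (T2) holds.

In (c), $Z-Z$ is relatively compact in $H$. Any orthonormal sequence in $e^\perp$ then shows that $Z$ is thin.

In (d), let $Z=-Z$ and suppose that $Z$ is not thin. Then $\sup_{z\in Z}(z,n)\ge r|n|$ on $e^\perp$ for some $r>0$. By the Hahn–Banach theorem, the closure of $Z$ in $H$ contains the ball of radius $r$ in $e^\perp$. Since $Z$ is the trace of this closure on $V$, (T2) holds.

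EXAMPLE 1. Let $V$ be ordered by a closed convex cone $V_+$ such that $V_+-V_+$ is dense in $H$. Let $M:\mathcal H\to W$ be continuous, and suppose that $(Mu)(t)\ge w_0$ a.e., for all $u$ and a fixed $w_0\in V$. Then $Q(u)=\{v;\ v\le Mu\}$ is a $Z$-constraint with $Z=w_0-V_+$, and $d(Z)=0$. Condition (Q1) is clear, and (Q2) holds with $w_j=w+Mu_j-Mu$.

So weak solutions exist, with no monotonicity, compactness or growth assumption on $M$. This is a parabolic counterpart of Corollary 3 in [11], free of the bound $\alpha$.

EXAMPLE 2. Let $V=H^1(D)$ and $H=L^2(D)$, where $D$ is a bounded smooth domain. The sets
$$Z_1=\Big\{v\in V;\ \int_Dv=0,\ |v|\le r_1\Big\},\qquad Z_2=\Big\{v\in V;\ \int_Dv=0,\ \|v\|\le r_2\Big\}$$
span the same hyperplane. The first has the existence property however small $r_1>0$ is. The second fails to have it however large $r_2$ is. Codimension alone therefore does not decide the question.

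## 4. – Pointwise constraints.

Let $D\subset R^N$ be a bounded smooth domain, and take
$$V=H^1(D;R^m),\qquad H=L^2(D;R^m),\qquad (Av,w)=\int_D(\nabla v\cdot\nabla w+v\cdot w)\,dx .$$
Given a nonempty closed convex set $Z_0\subset R^m$, consider
$$Q(u)=\{v\in\mathcal V;\ v(t,x)\in\Gamma(t,x,u)\text{ a.e.}\}, \tag{17}$$
where the $\Gamma(t,x,u)$ are closed convex subsets of $R^m$ containing $Z_0$.

THEOREM 3. *A weak solution exists for all $f\in\mathcal V'$, $u_0\in H$ and all constraints (17) satisfying (Q1) and (Q2) if and only if $\dim Z_0\ge m-1$. In particular, a common point suffices for one equation and does not suffice for two.*

PROOF. *Sufficiency.* After a translation and a rotation, $Z_0\supset\{z;\ z_m=0,\ |z|\le r\}$ for some $r>0$. Redefine $\mathcal D$ by requiring $\xi\in\mathcal H$ and
$$\xi\cdot(v-z)\ge0\quad\text{a.e. in }(0,T)\times D,\qquad z\in Z_0 .$$
Estimate (15) still holds. Step 2 of the proof of Theorem 2 also applies, with $R$ the identity and $P$ the projection of $\mathcal H$ onto $\{v\in\mathcal H;\ v(t,x)\in\Gamma(t,x,u)\text{ a.e.}\}$. Indeed, $Pv_\varepsilon$ can now be replaced by $z$ on any measurable subset of $(0,T)\times D$. Only the relative compactness of $\mathcal D$ remains to be shown.

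With $|\cdot|$ denoting here the Euclidean norm, we have pointwise
$$r\,|(\xi_1,\dots,\xi_{m-1})|\le\xi\cdot v,\qquad |\xi_mv_m|\le(1+|v|/r)\,\xi\cdot v .$$
Let $\beta\in C_c^\infty(R^m)$ satisfy $\partial_m\beta=0$ near $\{z_m=0\}$. Then $|\nabla\beta(v)\cdot\xi|\le C_\beta\,\xi\cdot v$. Take $X=H^q(D)$ with $q>1+N/2$. For $\theta\in X$, the chain rule gives
$$\Big|\frac d{dt}\int_D\beta(v)\,\theta\,dx\Big|=|(f-Av-\xi,\theta\nabla\beta(v))|\le C\|\theta\|_X\big[(\|f\|_*+\|v\|)(1+\|v\|)+(\xi,v)\big].$$
By (15), the functions $\beta(v)$ are bounded in $L^2(0,T;H^1(D))$, with derivatives bounded in $L^1(0,T;X')$. These two bounds imply relative compactness in $L^2((0,T)\times D)$ [9, Corollary 4].

Countably many such $\beta$ separate the points of the one-point compactification of $R^m$. Hence every sequence in $\mathcal D$ has a subsequence converging a.e. in that compactification, and the limit is finite a.e. by Fatou's lemma. By (15) and interpolation, $\mathcal D$ is bounded in $L^\kappa((0,T)\times D)$ for some $\kappa>2$. So the subsequence converges in $\mathcal H$.

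*Necessity.* Let $0\in Z_0$ and $\dim Z_0\le m-2$. Choose orthonormal $e,n\in R^m$ orthogonal to $Z_0$. Carry out the construction of Theorem 1 in the space $R^m$, with $A=I$ and with $n_*$ and all the narrow directions equal to $n$. It gives sets $K(t,\cdot)\subset R^m$ and a map $\Phi$. Put
$$\Gamma(t,x,u)=K(t,\bar u),\qquad f\equiv e,\qquad u_0=0,$$
where $\bar u$ is the mean of $u$ over $D$. Condition (Q1) follows as in Step 5.

For (Q2), let $\Pi$ be the orthogonal projection of $R^m$ onto the plane of $e,n$. The constraints involve only $\Pi w$, and force $|\Pi w(t,x)|\le2t$. Hence, for $w\in Q(u)\cap W$, the functions $w_h=w-(1-\chi_h)\Pi w$ belong to $Q(u)$ and converge to $w$ in $W$. Moreover $\Pi w_h$ is bounded and vanishes for $t\le h$. As in Step 5, $\lambda w_h\in Q(u_j)$ for $0<\lambda<1$ and large $j$, which gives (Q2).

Finally, $A$ acts as the identity on constants. So $v=\Phi(\bar u)$, regarded as a function independent of $x$, satisfies (3), and it satisfies (13) pointwise. The computation of Step 6, integrated over $D$, shows that a weak solution must equal $v$. Then $\bar u=\Phi(\bar u)$, and (10) again gives the impossible inequalities $s_k\ge1+s_{k+1}$.
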